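# A SHORT CONVERGENCE PROOF FOR THE NONMONOTONE SECOND-ORDER STEPLENGTH METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Sun proved that, for a twice continuously differentiable function with a bounded level set, every limit point of their nonmonotone second-order steplength method is a second-order stationary point. We give a short proof of this theorem. It takes limits of the $M+1$ iterates that follow a convergent subsequence, where $M$ is the memory length, and examines the first of these limits at which the function reaches the limiting reference value. This replaces the usual backward induction and uniform continuity argument. The same proof shows that the level set need not be bounded.

*Mathematics subject classification:* 65K05, 90C30.

*Key words:* Nonmonotone line search, Negative curvature, Second-order stationary point, Global convergence.

## 1. Introduction

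We are concerned with the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

for a twice continuously differentiable function $f$.

McCormick [8] extended Armijo's rule to a curve built from a descent direction and a direction of negative curvature, in order to obtain limit points that satisfy the second-order necessary conditions. Moré and Sorensen [9] computed such pairs of directions from the Bunch-Parlett factorization [2]. Grippo, Lampariello and Lucidi [6] relaxed Armijo's rule by comparing each trial value with the largest of several recent function values. Negative curvature and nonmonotonicity were brought together by Ferris, Lucidi and Roma [5] and, in the method studied here, by Zhou and Sun [11].

The main result of [11], Theorem 3.5, says that all limit points of that method are second-order stationary when the initial level set is bounded. Its proof follows [6]. An induction runs backwards from the indices at which the recent maxima are attained, and uniform continuity then gives convergence of the whole sequence of function values. Only afterwards is a limit point examined. This induction is still used in recent work on related methods [4, 7, 12].

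We start from the limit point instead, and reduce the theorem to the classical monotone argument at a single step. No preliminary convergence result for the function values or the steps is needed, and the boundedness assumption drops out. The only result about the algorithm that we quote is the bound on the triangular factor in [2].

The following notation is used.

1. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $A\succeq B$ means that $A-B$ is positive semidefinite.

2. $g$ and $H$ are the gradient and the Hessian of $f$. The values of $f,g,H$ at $x_k$ are $f_k,g_k,H_k$.

3. $K$ is an infinite set of indices. A limit *along* $K$ is taken as $k\to\infty$, $k\in K$. To *thin* $K$ is to replace it by an infinite subset.

Section 2 recalls the method and section 3 contains the proof. Section 4 compares it with earlier arguments and identifies the ideas it shares with them. Section 5 concludes.

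## 2. The Nonmonotone Second-order Steplength Method

**Definition 2.1.** *A point $x$ is second-order stationary if $g(x)=0$ and $H(x)\succeq0$.*

At $x_k$ the method uses two directions $s_k,d_k$, specified below, and a memory length $m(k)$. Put

$$\delta_k=-\Big(g_k^Ts_k+\frac12d_k^TH_kd_k\Big),\qquad F_k=\max_{0\le j\le m(k)}f_{k-j}. \tag{2.1}$$

The reference value $F_k$ is written $f(x_{l(k)})$ in [11]. A steplength $\alpha$ is accepted when

$$f(x_k+\alpha s_k+\alpha^{1/2}d_k)\le F_k-\rho\alpha\delta_k. \tag{2.2}$$

**Algorithm 2.2.**

*Step 0.* Choose $x_0\in R^n$, an integer $M\ge0$, $\rho\in(0,1)$ and $\varepsilon>0$. Put $k=0$ and $m(0)=0$.

*Step 1.* Evaluate $g_k$ and $H_k$, and exit if a termination test is met.

*Step 2.* Form $s_k,d_k$ by (2.5) below, and $\delta_k,F_k$ by (2.1).

*Step 3.* Let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (2.2), and put $x_{k+1}=x_k+\alpha_ks_k+\alpha_k^{1/2}d_k$.

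*Step 4.* Choose an integer $m(k+1)$ with $0\le m(k+1)\le\min\{m(k)+1,M\}$. Increase $k$ by one and return to Step 1.

Taking the largest admissible $m(k+1)$ gives Algorithm 2.3 (NSOSM) of [11].

The directions come from the factorization of Bunch and Parlett [2]. For any real symmetric matrix $H_k$ it gives $P_kH_kP_k^T=L_kD_kL_k^T$. Here $P_k$ is a permutation matrix, $D_k$ is symmetric and block diagonal with blocks of order one or two, and $L_k$ is unit lower triangular with entries bounded by a constant independent of $H_k$. Since $\det L_k=1$, Cramer's rule bounds $L_k^{-1}$ as well. Thus $W_k=P_k^TL_k$ satisfies

$$H_k=W_kD_kW_k^T,\qquad \|W_k\|\le a,\qquad\|W_k^{-1}\|\le a, \tag{2.3}$$

with $a$ independent of $k$.

Let $\bar D_k$ be obtained from the spectral decomposition of $D_k$ by replacing each eigenvalue $\lambda$ with

$$\max\{|\lambda|,\ \varepsilon n\|D_k\|,\ \varepsilon\}. \tag{2.4}$$

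Let $z_k$ be a unit eigenvector for the least eigenvalue $\lambda_k$ of $D_k$. With $B_k=W_k\bar D_kW_k^T$ and $\nu_k=\max\{0,-\lambda_k\}$, the directions are

$$s_k=-B_k^{-1}g_k,\qquad d_k=\pm\nu_k^{1/2}W_k^{-T}z_k, \tag{2.5}$$

where the sign is chosen so that $g_k^Td_k\le0$. These are formulas (2.8)–(2.10) of [11]. Since $d_k^TH_kd_k=\nu_k\lambda_k=-\nu_k^2$, we have

$$\delta_k=s_k^TB_ks_k+\frac12\nu_k^2\ge0. \tag{2.6}$$

## 3. Convergence Analysis

Throughout this section $\{x_k\}$ is an infinite sequence produced by Algorithm 2.2, and the following assumption is in force.

**Assumption 3.1.** *The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is closed, and $f$ is twice continuously differentiable on an open set containing it.*

This holds for every $f\in C^2(R^n)$ and every $x_0$. In [11] the set $\mathcal L$ is also required to be bounded.

By (2.2) and (2.6), $f_{k+1}\le F_k$. Since $m(k+1)\le m(k)+1$, it follows that $F_{k+1}\le\max\{f_{k+1},F_k\}=F_k$. So $\{F_k\}$ is nonincreasing and $f_k\le F_k\le f_0$. In particular, the iterates and their limit points lie in $\mathcal L$.

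Two lemmas describe a single step. Both are needed already for the monotone method.

**Lemma 3.2.** *If $x_k\to x$ along $K$, then $B_k$, $s_k$, $d_k$ and $x_{k+1}$ are bounded for $k\in K$.*

*Proof.* From (2.3)–(2.5) we have

$$B_k\succeq\varepsilon a^{-2}I,\qquad \|d_k\|^2\le a^2\nu_k,\qquad \nu_k\le\|D_k\|\le a^2\|H_k\|. \tag{3.1}$$

By continuity, $g_k$ and $H_k$ are bounded on $K$. Hence (3.1) bounds $s_k=-B_k^{-1}g_k$, $D_k$ and $d_k$. Then (2.4) bounds $\bar D_k$ and so $B_k$, while $\alpha_k\le1$ bounds $x_{k+1}$. $\square$

**Lemma 3.3.** *If $x_k\to x$ and $\alpha_k\delta_k\to0$ along $K$, then $x$ is second-order stationary and $x_{k+1}\to x$ along $K$.*

*Proof.* We first show that $\delta_k\to0$ along $K$. If not, thin $K$ so that $\delta_k\ge\eta>0$. Then $\alpha_k\to0$, so for large $k\in K$ the steplength $\beta_k=2\alpha_k$ was tried and rejected. Put $p_k=\beta_ks_k+\beta_k^{1/2}d_k$. Lemma 3.2 gives

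$$\|p_k\|^2=O(\beta_k),\qquad p_k^TH_kp_k=\beta_kd_k^TH_kd_k+o(\beta_k).$$

The segments $[x_k,x_k+p_k]$ shrink to $x$, near which $H$ is continuous. Using in turn the rejection of $\beta_k$ together with $F_k\ge f_k$, Taylor's theorem, and $g_k^Td_k\le0$, we obtain

$$
\begin{aligned}
-\rho\beta_k\delta_k&<f(x_k+p_k)-f_k\\
&=g_k^Tp_k+\frac12p_k^TH_kp_k+o(\beta_k)\ \le\ -\beta_k\delta_k+o(\beta_k).
\end{aligned}
\tag{3.2}
$$

Thus $(1-\rho)\eta\le o(1)$, which is impossible.

So $\delta_k\to0$ along $K$. By (2.6) and (3.1), $s_k\to0$, $\nu_k\to0$ and $d_k\to0$. Therefore $x_{k+1}\to x$ and, as $B_k$ is bounded, $g_k=-B_ks_k\to0$. Finally, $D_k\succeq-\nu_kI$ and (2.3) give $H_k\succeq-a^2\nu_kI$. In the limit, $g(x)=0$ and $H(x)\succeq0$. $\square$

We can now prove the theorem of Zhou and Sun.

**Theorem 3.4.** *Under Assumption 3.1, every limit point $\bar x$ of an infinite sequence $\{x_k\}$ produced by Algorithm 2.2 satisfies $g(\bar x)=0$ and $H(\bar x)\succeq0$.*

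*Proof.* Let $x_k\to\bar x$ along $K$. Since $F_k\ge f_k$ and $f_k\to f(\bar x)$ along $K$, the nonincreasing sequence $\{F_k\}$ has a finite limit $F$. Applying Lemma 3.2 and thinning $K$, $M+1$ times in all, we may assume that along $K$

$$x_{k+j}\to u_j\quad(j=0,1,\dots,M+1),\qquad u_0=\bar x. \tag{3.3}$$

Because $F\le F_{k+M+1}\le\max\{f_{k+1},\dots,f_{k+M+1}\}$, some $j\in\{1,\dots,M+1\}$ satisfies $f(u_j)\ge F$. Take the least such $j$. By (2.2), along $K$,

$$0\le\rho\,\alpha_{k+j-1}\delta_{k+j-1}\le F_{k+j-1}-f_{k+j}\longrightarrow F-f(u_j)\le0.$$

Lemma 3.3, applied to the indices $k+j-1$, shows that $u_{j-1}$ is second-order stationary and that $u_{j-1}=u_j$. Hence $f(u_{j-1})\ge F$, and the minimality of $j$ forces $j=1$. So $\bar x=u_0$ is second-order stationary. $\square$

**Remark 3.5.** (1) The proof also gives $f(\bar x)=F$ and $u_1=u_0$. If $\mathcal L$ is bounded, every subsequence of $\{x_k\}$ has a further subsequence to which the proof applies. In that case $f_k\to F$, $g_k\to0$ and $x_{k+1}-x_k\to0$ for the whole sequence. If $\mathcal L$ is unbounded, the theorem does not assert that limit points exist.

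(2) Step 3 always terminates. If $\delta_k=0$, then $s_k=d_k=0$ and $\alpha=1$ is accepted. If $\delta_k>0$, the computation (3.2), with $k$ fixed and the steplength tending to zero, shows that all sufficiently small steplengths are accepted.

## 4. Comparison with Earlier Proofs

The two lemmas are standard in substance. The rejected-step argument in Lemma 3.3 is McCormick's [8] and appears also in [11], and estimates of the type (3.1) go back to [9]. Taking limits of successive iterates along one index set is a device familiar from Zangwill's convergence theorem [10]. The simplification lies in the treatment of the memory, which is confined to the proof of Theorem 3.4.

For this purpose the proof in [11] has four stages. It shows that the steps at the indices $l(k)-1$ tend to zero. It extends this to the indices $l(k+M+2)-j$ by a joint induction on steps and function values, for which it refers to [6]. It then sums these steps and uses uniform continuity to obtain $f_k\to F$. Finally it returns to the acceptance rule to control every step. Here the four stages are replaced by (3.3) and the choice of the least $j$. When $\mathcal L$ is bounded, (3.3) is just the Bolzano-Weierstrass theorem in $\mathcal L^{M+2}$. The angle condition of [11, Lemma 3.2] is not needed either.

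There are other routes for first-order methods. Dai [3] uses a Lipschitz gradient to bound $\|g_{k+1}\|$ by a multiple of $\|g_k\|$. Such a bound fails here, since the method can leave a saddle point at which $g_k=0$. Birgin, Martínez and Raydan [1] first obtain stationarity along indices preceding the block maxima, and then carry it to the remaining indices. That route needs the additional fact that the directions vanish near any stationary point, which we do not use.

The closest arguments known to us are two recent ones. Jia and Wang [7] dispense with bounded level sets for a nonmonotone proximal gradient method, assuming among other things a locally Lipschitz gradient and an objective bounded below. They use, as we do, the boundedness of the block of iterates that follows a bounded subsequence. Their stationarity proof retains the joint induction of [6] (see [7, Proposition 4.1]). They afterwards use Lipschitz estimates to compare the gaps below the reference value across such a block [7, Proposition 5.1].

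Liu, Mordukhovich and Shen [12, Lemma 3.8] treat the special case in which the reference value reaches its limit after finitely many iterations. They observe that an iterate with this limiting value must then equal its predecessor. For the general case they use the joint induction and a bounded level set [12, Lemma 3.7]. Our identity $u_{j-1}=u_j$ is the analogue of their observation for the limits (3.3), where it is available without any finite attainment assumption.

## 5. Conclusions

The convergence theorem of [11] follows from the one-step analysis of McCormick's rule and the choice of one least index among finitely many limit points. The proof covers every admissible choice of the memory lengths $m(k)\le M$. It also shows that, for any twice continuously differentiable function on $R^n$, all limit points of the method are second-order stationary, whether or not the level set is bounded.
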